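# Solution Quality Limits of Generalised Planning via Goal Regression in the Transport Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalised planner MOOSE (Chen et al. 2025) learns lifted rules by regressing optimal plans for up to $k$ goal atoms at a time. Raising $k$ above 1 usually shortens its plans in experiments, but the method comes with no approximation guarantee. We determine how far these plans can be improved on one of its benchmarks: the unit-cost Transport domain with all locations adjacent, where we allow arbitrary vehicle capacities. With injective grounding and a suitable finite training set, the worst-case ratio to the optimal plan length is exactly $3/2+1/(2k)$. No other training set or rule ordering lowers it. Furthermore, assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time planner of any kind has a ratio below $3/2$, even with one vehicle. Under these assumptions, conjunctive goal regression therefore converges to the best guarantee attainable in polynomial time on this domain.

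## 1 Introduction

Generalised planning (GP) seeks one program that solves many problems of a planning domain. Such a program is judged by its synthesis cost, instantiation cost and solution quality (Srivastava, Immerman, and Zilberstein 2011). Solution quality matters most in domains such as package delivery, where finding a plan is easy and finding a shortest one is hard (Helmert 2003).

Chen et al. (2025) introduced MOOSE for domains of this kind. It solves single goal atoms optimally, regresses them through the resulting plans, and lifts the outcome into rules. Their theorems concern the completeness of these rules and the optimality of search pruned by them. The quality of plans obtained by executing the rules is studied only empirically. To improve it, their Appendix F regresses up to $k$ goal atoms together. On Transport, this shortens plans by 7.4% for $k=2$ and by 6.8% for $k=3$.

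This leaves two questions. How good do the plans become as $k$ grows? Could a better learner, a richer rule language or a hand-written program do better? We answer both for the worst case on Transport, with all locations adjacent and capacities unrestricted. Our contributions are the following.

- We prove that regression over $k$ goal atoms, with injective grounding and a suitable finite training set, has worst-case ratio exactly $3/2+1/(2k)$. The lower bound is unconditional and holds for every training set and rule ordering.
- Assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we prove that no polynomial-time planner has a ratio below $3/2$. This matches the limit of the first result.
- We identify two ways past $3/2$. For one vehicle of fixed capacity, large $k$ gives a smaller ratio. For all capacities, the singleton rules learned from three small problems preserve an optimal plan when used for pruning.

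## 2 Planning Background and Notation

**Mathematical Notation.** For a set $F$ of edges of a multigraph, $\nu(F)$ is the number of vertices that $F$ touches. A loop is a cycle of length 1, and two parallel edges form a cycle of length 2. The girth of a graph is the length of its shortest cycle.

**STRIPS Planning and Goal Regression.** A state is a set of ground atoms. An action $a$ is applicable in a state $s$ if $\mathit{pre}(a)\subseteq s$, and it leads to $(s\setminus \mathit{del}(a))\cup \mathit{add}(a)$. If $a$ adds some atom of a set $G$ and deletes none, then
$$\mathrm{regr}(G,a)=(G\setminus \mathit{add}(a))\cup \mathit{pre}(a).$$
A sequence $\vec\alpha$ is regressed from its last action to its first. In any state containing $\mathrm{regr}(G,\vec\alpha)$, the sequence is applicable and achieves $G$.

**The Transport Domain.** Chen et al. take Transport from the 2023 International Planning Competition (Taitler et al. 2024) and remove its path-finding component. We model this by allowing a drive between any two locations. Objects are typed as vehicles $v$, packages $p$, locations $l$ and sizes $z$.

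| Schema | pre | add | del |
|---|---|---|---|
| drive$(v,l,l')$ | at$(v,l)$ | at$(v,l')$ | at$(v,l)$ |
| pickUp$(v,l,p,z,z')$ | at$(v,l)$, at$(p,l)$, pred$(z,z')$, free$(v,z')$ | in$(p,v)$, free$(v,z)$ | at$(p,l)$, free$(v,z')$ |
| drop$(v,l,p,z,z')$ | at$(v,l)$, in$(p,v)$, pred$(z,z')$, free$(v,z)$ | at$(p,l)$, free$(v,z')$ | in$(p,v)$, free$(v,z)$ |

In a *Transport problem*, the sizes form a chain $0,1,2,\ldots$ under pred. There is at least one vehicle. Each vehicle $v$ starts empty at some location, with free$(v,c)$ for its *capacity* $c\ge1$. Each of $n\geq1$ packages starts at an *origin*, and the goal requires it to be at a different location, its *destination*. Size arguments are determined by a vehicle's load, so we adjust them without comment when editing a plan.

We write $\mathrm{opt}$ for the length of a shortest plan. Every package must be picked up and dropped, and any one package can be delivered in at most four actions. Hence $2n\le\mathrm{opt}\le4n$.

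**Example 1 (Transport Problem).** Take three origins, three destinations, and one package for each of the nine pairs. One vehicle of capacity 9 starts at a destination. An optimal plan visits all origins and then all destinations, so $\mathrm{opt}=18+6=24$.

### Problem Statement: Worst-Case Solution Quality

The *ratio* of a planner or generalised plan is the supremum of the returned plan length divided by $\mathrm{opt}$, over all Transport problems and all executions. It is infinite if some execution fails. We ask which ratios are attainable by regression, and which by arbitrary polynomial-time planners.

## 3 Generalised Planning via Conjunctive Goal Regression

We first describe the programs that MOOSE can learn on Transport, in a form that does not depend on the training set.

**Definition 1 ($k$-Program).** A $k$-program is a finite set of rules, each obtained as follows.

1. Take a state of a Transport problem in which all vehicles are empty, and a set $G$ of at most $k$ goal atoms.
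2. Take a nonempty suffix $\vec\alpha$ of an optimal plan for $G$ from this state, such that $\mathrm{regr}(G,\vec\alpha)\cap G=\emptyset$.
3. Replace the objects by distinct variables in the *state condition* $\mathrm{regr}(G,\vec\alpha)$, the *goal condition* $G$ and the *macro* $\vec\alpha$.

A *grounding* of a rule maps its variables injectively to objects of the right types, so that the state condition holds and the goal condition consists of unachieved goals. Chen et al. do not state injectivity. We require it because otherwise a rule could bind two package variables to one package and produce an inapplicable macro.

Execution proceeds in *rounds*. Among the groundable rules with the most goal atoms, each round selects one with a shortest macro and applies that macro. Ties are broken arbitrarily. This is Algorithm 3 of Chen et al. with the precedence ranking of their Appendix F.

**Lemma 2.** *Suppose a rule of a $k$-program with $j$ goal atoms is grounded in a state where all vehicles are empty. Then its macro is applicable, delivers $j$ packages and handles no others. It ends with a drop at a destination and leaves all vehicles empty.*

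The optimal subplans computed during training also leave all vehicles empty. Hence the synthesis procedure of Chen et al. (their Algorithm 4 with $n_r=k$) returns a $k$-program on any finite set of Transport problems. A small family of training problems will suffice.

**Definition 3 (Saturation).** Let $\mathcal T_k$ contain, up to renaming, every Transport problem with:

- $j\le k$ packages;
- one vehicle of capacity $c\le j$, and sizes $0,\ldots,c$;
- no locations other than the origins, the destinations and the vehicle's start.

A $k$-program is *saturated* if, for each problem in $\mathcal T_k$, it contains the rule obtained from an entire optimal plan for the whole goal.

The set $\mathcal T_k$ is finite. Training on any finite superset of it gives a saturated program, whichever optimal plans are found.

**Example 2 (Execution).** In Example 1, any $j\le3$ packages touch at least $j+1$ locations, so a round that delivers them takes at least $3j+1$ actions. Plans of $k$-programs thus have length at least 36, 32 and 30 for $k=1,2,3$, against an optimum of 24.

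## 4 Solution Quality Bounds

This section states our results, which Table 1 summarises. All proofs are in Appendix A.

| Method | Ratio | Condition |
|---|---|---|
| Saturated $k$-program | exactly $\frac32+\frac1{2k}$ (5, 6) | none |
| Any $k$-program, any rule order | at least $\frac32+\frac1{2k}$ (6) | none |
| Any polynomial-time planner | at least $\frac32$ (7) | SSEH, $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| Saturated $k$-program | at most $1.28+\frac{2(c+1)}k$ (9) | one vehicle of capacity $c$, $n\ge k$ |
| Optimal search with pruning | 1 (10) | trained on $\mathcal T_1$ |

*Table 1: Worst-case ratios on Transport. Statement numbers are in brackets.*

**Direct Plans.** A plan is *direct* if it picks up each package exactly once.

**Lemma 4.** *Every Transport problem has a direct optimal plan. In it, after every drive, the vehicle handles a package before it drives again or the plan ends.*

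Thus $\mathrm{opt}=2n+M$, where $M$ is the number of drives in a direct optimal plan.

**The Exact Ratio of Goal Regression.** The idea of the upper bound is to view packages as edges between the stops of an optimal plan. A connected set of $k$ edges can be delivered with $k+1$ drives. A round can cost more only when the remaining edges nearly form a forest, and then the optimal plan has enough drives to pay for the difference.

**Theorem 5 (Upper bound).** *On every Transport problem, every execution of a saturated $k$-program returns a plan of length at most*
$$\mathrm{opt}+\Big(1+\frac1k\Big)n\;\le\;\Big(\frac32+\frac1{2k}\Big)\mathrm{opt}.$$

The matching example enlarges Example 1. Every location serves many packages, but any $k$ packages form a forest.

**Theorem 6 (Lower bound for regression).** *For all $k\ge1$ and $\delta>0$, there is a Transport problem with one vehicle on which every plan produced by any $k$-program has length at least $(\frac32+\frac1{2k}-\delta)\,\mathrm{opt}$. This holds for any way of choosing among groundable rules.*

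**The Limit for Arbitrary Planners.** A planner that loads everything first solves the problems of Theorem 6 optimally. One might therefore expect a program that keeps packages on board between rules to beat $3/2$. Our main theorem rules this out under a standard hardness assumption.

The *volume* of a vertex set in a graph is its share of the total degree. Its *expansion* is the share of its degree that leaves the set. The SSEH (Raghavendra and Steurer 2010) asserts the following. For every $\eta>0$ there is a $\sigma>0$ such that it is NP-hard to distinguish graphs with a set of volume $\sigma$ and expansion at most $\eta$ from graphs in which all sets of volume $\sigma$ have expansion at least $1-\eta$.

**Theorem 7 (Lower bound for all planners).** *Assume the SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\delta\in(0,\frac12)$, no bounded-error polynomial-time algorithm distinguishes one-vehicle Transport problems with $\mathrm{opt}\le(2+\delta)n$ from those with $\mathrm{opt}\ge(3-\delta)n$. In particular, no polynomial-time planner has a ratio below $3/2$.*

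The reduction samples packages as random edges of a graph. In one case, almost all packages fall into vehicle loads that share few locations. In the other, every set of packages that fills a fixed large number of loads is nearly a forest, and so needs almost one drive per package.

**Corollary 8.** *Under the same assumptions, consider all generalised plans for Transport that take polynomial time per emitted action. The infimum of their ratios is exactly $3/2$, and saturated $k$-programs approach it as $k\to\infty$.*

The corollary places no limit on synthesis cost. It covers hand-written programs and rules with negation or transitive closure.

**Going Below $3/2$.** Theorem 7 uses capacities that grow with the problem. This is necessary.

**Proposition 9.** *On a Transport problem with one vehicle of capacity $c$ and $n\ge k$ packages, a saturated $k$-program returns a plan of length at most $(1.28+2(c+1)/k)\,\mathrm{opt}$.*

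Alternatively, one can give up polynomial time. The pruning transformation of Chen et al. allows an action only if it begins the macro of a grounded rule. Their Theorem 18 addresses the optimality of this pruning under optimal goal independence, meaning that some optimal plan is a concatenation of optimal plans for single goal atoms. Example 1 violates this assumption, but optimality is still preserved.

**Proposition 10.** *Pruning with the rules that MOOSE learns from $\mathcal T_1$ preserves every direct optimal plan of every Transport problem.*

## 5 Related Work, Discussion and Conclusion

Helmert (2003) classified the complexity of transportation benchmarks. Helmert, Mattmüller, and Röger (2006) sorted the propositional domains of the first four competitions into approximation classes. We know of no earlier matching upper and lower constants for Transport, and of no earlier approximation analysis of conjunctive goal regression. The finite-data guarantee of Chen et al. (2026), like Theorem 17 of Chen et al. (2025), concerns whether problems are solved.

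With one vehicle, minimising the drives of a direct plan is the non-preemptive dial-a-ride problem on a uniform metric. Charikar and Raghavachari (1998) and Gupta et al. (2007) give approximation algorithms for general metrics, and Zhao and Xiao (2026) also study inapproximability. Gupta et al. connect the problem to dense subgraphs and analyse greedy batches by the set cover argument that we reuse in Proposition 9. A multiplicative gap in travel distance does not by itself give Theorem 7, since every plan also has at least $2n$ handling actions. The gap must lie between almost no drives and almost one drive per package.

Our hardness proof starts from the partition form of the SSEH due to Raghavendra, Steurer, and Tulsiani (2012), which they and Austrin, Pitassi, and Wu (2011) apply to graph layout problems. Random sparsification and first-moment counting are standard tools. We use them to turn expansion into the near-forest property that yields the exact constant. Grouping edges into connected pieces, as in Theorem 5, is familiar from edge partitioning (Goldschmidt et al. 2003).

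Our bounds concern the worst case and do not predict the averages reported by Chen et al., whose Transport problems have capacities of at most 10. Their implementation also tries the most recently fired rule first. Theorem 6 covers that variant, whereas our upper bounds assume the stated precedence ranking.

In conclusion, conjunctive regression lowers the ratio on Transport from 2 towards $3/2$ at the exact rate $1/(2k)$. Under the SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no polynomial-time method goes further. We leave open the exact ratios for fixed capacities, and whether $\mathsf P\ne\mathsf{NP}$ suffices for the deterministic form of Theorem 7.

## A Proofs of Theorems

### A.1 Goal Regression Proofs

**Proof of Lemma 2.** Consider an optimal plan for $G$ from a state with empty vehicles. It handles no package outside $G$, because deleting all actions on such a package only frees capacity and shortens the plan. Its last action adds an atom of $G$, so that action is a drop at a destination. All vehicles are therefore empty at the end.

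Regression is defined along the whole plan. By backward induction, the current regressed set holds after the action under consideration. No action of an optimal plan both adds and deletes the same atom, so the action deletes nothing in the set. It adds something in the set, since otherwise it could be removed from the plan.

Injective renaming commutes with regression. The grounded macro is therefore applicable and achieves $j$ distinct goal atoms. It handles only those packages and ends with a drop at a destination, so all vehicles are empty afterwards. ∎

**Proof of Lemma 4.** Take an optimal plan. A package that is picked up at least twice accounts for at least four actions. Delete all its actions and deliver it at the end, when all vehicles are empty, with at most four actions. Repeating this gives a direct optimal plan.

If a vehicle handles nothing after some drive and before its next one, the two drives can be merged. If it handles nothing after its last drive, that drive can be deleted. Both contradict optimality. ∎

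Fix a direct optimal plan with $M\ge1$ drives. The drives of each vehicle cut its timeline into *stops*, including one before its first drive and one after its last. The *stop graph* has the stops as vertices and one edge per package, joining the stops where it is picked up and dropped. We identify packages with these edges.

A vehicle with $m$ drives has $m+1$ stops, and every edge joins two stops of one vehicle. Hence every forest in the stop graph has at most $M$ edges.

**Lemma 11.** *Suppose all vehicles are empty and $F$ is a set of $j$ packages at their origins, where $1\le j\le k$. Then a saturated $k$-program has a groundable rule with $j$ goal atoms and a macro of length at most $2j+\nu(F)$, with $\nu$ taken in the stop graph.*

*Proof.* Let $v$ be a vehicle of maximum capacity $c$, and let $c'=\min(c,j)$. Treat the vehicles of the optimal plan one after another. For each, let $v$ visit in order those of its stops that $F$ touches, repeating the actions on $F$ performed there. This delivers $F$ with at most $\nu(F)$ drives, and the load never exceeds $c'$.

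Let $Q\in\mathcal T_k$ be the problem formed by $F$, the vehicle $v$ at its current location with capacity $c'$, and the locations involved. The route above shows that $Q$ has optimum at most $2j+\nu(F)$. Mapping each size $i$ to $c-c'+i$ embeds the initial state of $Q$ injectively into the current state. So the rule for $Q$ can be grounded. ∎

**Lemma 12.** *Let $\varphi(x)=\min(x,M)$. For any set $R$ of $r$ edges of the stop graph and any $1\le j\le r$, some $F\subseteq R$ with $|F|=j$ satisfies*
$$\nu(F)\le j+\max\{1,\ \varphi(r)-\varphi(r-j)\}.$$

*Proof.* Call a component of $R$ *cyclic* if it contains a cycle. Such a component has no more vertices than edges. Let the cyclic components have $m$ edges in total. The other edges form a forest, so $r-m\le\varphi(r)$.

If $m\ge j$, take whole cyclic components while they fit, and then a connected part of the next one if needed. This gives $\nu(F)\le j+1$.

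If $m<j$, take all cyclic components and any $j-m$ other edges. Then $\nu(F)\le m+2(j-m)=j+(j-m)$. Since $r-j<r-m\le M$, we have $\varphi(r-j)=r-j$. Therefore
$$j-m=(r-m)-(r-j)\le\varphi(r)-\varphi(r-j).\qquad∎$$

**Proof of Theorem 5.** By Lemma 2, every round starts with empty vehicles and with all undelivered packages at their origins. Suppose $r\geq1$ packages remain. By Lemmas 11 and 12 and the precedence ranking, the round delivers $j=\min(k,r)$ packages with at most
$$3j+\max\{1,\ \varphi(r)-\varphi(r-j)\}\;\le\;3j+\frac jk+\varphi(r)-\varphi(r-j)$$
actions. The inequality is immediate if $j=k$. Otherwise $j=r$, and it holds because $\varphi(r)-\varphi(0)\ge1$.

Summing over all rounds gives at most $(3+1/k)n+M=\mathrm{opt}+(1+1/k)n$ actions. Finally, $n\le\mathrm{opt}/2$. ∎

**Proof of Theorem 6.** For every $\Delta\ge3$ there is a finite simple $\Delta$-regular graph of girth greater than $k$ (Erdős and Sachs 1963). Passing to its bipartite double cover, we may assume that it is bipartite. Use one side as origins, the other as destinations, and its $n$ edges as packages. One vehicle of capacity $n$ starts at a destination. There are $2n/\Delta$ locations, and visiting all origins and then all destinations gives $\mathrm{opt}\le(2+2/\Delta)n$.

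By Lemma 2, every round starts with the vehicle empty at a destination. The $j\le k$ packages of the round form a forest, so they touch at least $j+1$ locations. The round must drive into each of these. This also holds if one of them is its starting location, because a drop there must follow a pick-up elsewhere.

The round thus has at least $3j+1\ge(3+1/k)j$ actions. The whole plan is longer than $\mathrm{opt}$ by a factor of at least $(3+1/k)/(2+2/\Delta)$, which tends to $\frac32+\frac1{2k}$ as $\Delta\to\infty$. ∎

### A.2 Hardness Proofs

A *weighted graph* is a symmetric rational probability distribution $w$ on $V\times V$. Write $\mu$ for its marginal, and discard vertices with $\mu(u)=0$.

Let $\Gamma_\rho(x)$ be the probability that two standard Gaussians with correlation $\rho$ both exceed the threshold that each exceeds with probability $x$. This function is nondecreasing in $x$. For $0\le\rho<1$, the standard hypercontractive bound $\Gamma_\rho(x)\le x^{2/(1+\rho)}$ gives $\Gamma_\rho(x)/x\to0$ as $x\to0$.

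We use Theorem 3.5 of Raghavendra, Steurer, and Tulsiani (2012). Its completeness bound is written with the constant 2, as in the equivalent form of the SSEH stated by Austrin, Pitassi, and Wu (2011, Conjecture 2.19).

**Theorem 13 (Raghavendra, Steurer, and Tulsiani).** *Assume the SSEH. For all sufficiently small $\varepsilon>0$, all $q\in\mathbb N$ and all $\gamma>0$, it is NP-hard to distinguish the following cases for a weighted graph.*

- *Yes: $V$ has a partition $S_1,\ldots,S_q$ with $\mu(S_i)=1/q$ and $w(S_i\times(V\setminus S_i))\le2\varepsilon/q$ for all $i$.*
- *No: every $A\subseteq V$ satisfies $w(A\times A)\le\Gamma_{1-\varepsilon/2}(\mu(A))+\gamma$.*

**Constants.** Fix a large integer $D$ and put $\varepsilon=1/D$. Choose the following constants in order. None depends on the input graph.

1. Let $\eta=1/(6D^2(16D)^D)$.
2. Choose $q$ so large that $\tau=2D^2/q$ satisfies $4\tau/\eta\le1$ and $\Gamma_{1-\varepsilon/2}(4\tau/\eta)\le\eta\tau/4$.
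3. Let $\gamma=\eta\tau/4$.
4. Choose a positive integer $h$ with $(2eh/\tau)^{1/h}\le2$.
5. Let $b=10q^2h(2D)^h$.

**Reduction.** Given a weighted graph, put
$$\ell=b|V|,\qquad n=D\ell,\qquad c=2n/q,\qquad t=Dc=\tau\ell.$$
These are integers, with $c\ge5$ and $t\le\ell=\varepsilon n$.

Replace each $u\in V$ by a *cloud* of $b\lceil|V|\mu(u)\rceil$ *sites*. There are at most $2\ell$ sites in total. To draw a random pair $(X,Y)$ of sites, draw $(u,u')$ from $w$, and then choose $X$ and $Y$ independently and uniformly from the respective clouds. This distribution is symmetric. The cloud of $u$ has at least $\max(b,\ell\mu(u))$ sites, so for all sites $x,y$,
$$\Pr[X=x]\le1/\ell,\qquad\Pr[Y=y\mid X=x]\le1/b.\tag{1}$$

Draw $n$ independent pairs $(X_i,Y_i)$ and regard them as the edges of a multigraph on the sites. The Transport problem has two locations $x^+$ and $x^-$ for each site $x$. Package $i$ has origin $X_i^+$ and destination $Y_i^-$. One vehicle of capacity $c$ starts anywhere. The construction takes polynomial time, up to an exponentially small sampling error.

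**Lemma 14.** *In the Yes case, $\mathrm{opt}\le(2+10\varepsilon)n$ with probability at least $0.9$.*

*Proof.* The partition of $V$ induces a partition of the sites. The number of edges inside a given part is binomial with mean at most $n/q$. The number of edges between different parts is binomial with mean at most $2\varepsilon n$. By Chebyshev's inequality, except with probability at most $(q^2+2D)/n\le0.1$, every part contains at most $c$ edges and at most $3\varepsilon n$ edges cross.

For each part, collect its internal packages by visiting its $+$ locations, and deliver them by visiting its $-$ locations. This takes at most $4\ell=4\varepsilon n$ drives in total. Delivering the crossing packages individually takes at most $6\varepsilon n$ further drives. ∎

For the No case, we first transfer expansion from vertices to sites.

**Lemma 15.** *In the No case, every set $S$ of at most $t$ sites satisfies $\Pr[X\in S,\ Y\in S]\le\eta\tau$.*

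*Proof.* Let $f(u)$ be the fraction of the cloud of $u$ that lies in $S$. By (1), $\sum_u\mu(u)f(u)=\Pr[X\in S]\le\tau$. Hence the set $A=\{u:f(u)>\eta/4\}$ has $\mu(A)\le4\tau/\eta$. Outside $A\times A$ we have $f(u)f(u')\le\frac\eta4(f(u)+f(u'))$. Therefore
$$\sum_{u,u'}w(u,u')f(u)f(u')\le w(A\times A)+\frac{\eta\tau}2\le\Gamma_{1-\varepsilon/2}(4\tau/\eta)+\gamma+\frac{\eta\tau}2\le\eta\tau.\qquad∎$$

The next lemma is the main step. A union bound over all sets of $t$ sites would cost about $(1/\tau)^t$, which is too much because $\tau$ is chosen after $\eta$. We instead count sets spanned by large trees of the sampled graph, and treat small components separately.

**Lemma 16.** *In the No case, with probability at least $0.9$, every set of $t$ sampled edges touches more than $t-2c$ sites.*

*Proof. Short cycles.* By (1), a given edge is a loop with probability at most $1/b$. Now condition on its endpoints, and let $2\le m\le h$. There are at most $(2n)^{m-1}$ sequences of $m-1$ other distinct edge indices with orientations. By (1) and independence, each forms a walk from the second endpoint to the first with probability at most $\ell^{-(m-1)}b^{-1}$. So the edge lies on a cycle of length $m$ with probability at most $(2D)^{m-1}/b$.

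The expected number of edges on cycles of length at most $h$ is therefore at most $nh(2D)^h/b\le c/20$. By Markov's inequality, with probability at least $0.95$ there are fewer than $c$ such edges.

*Witnesses.* A *witness* is a rooted forest in the sampled graph with at most $t$ sites and at most $t/h$ roots, together with $c$ further edges whose endpoints are all among its sites.

Suppose that fewer than $c$ edges lie on cycles of length at most $h$, and that a set $F$ of $t$ edges touches at most $t-2c$ sites. A spanning forest of $F$ omits at least $2c$ of its edges. An omitted edge in a component with at most $h$ sites lies on a cycle of length at most $h$. So at least $c$ omitted edges lie in components with more than $h$ sites. There are at most $t/h$ such components, and their spanning trees give a witness.

*Counting witnesses.* We describe the forest of a witness by three pieces of data.

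- Its set of roots. There are at most $\sum_{i\le t/h}\binom{2\ell}{i}\le(2eh/\tau)^{t/h}\le2^t$ choices.
- Its shape, as a list of plane rooted trees ordered by a fixed order on their roots. Such lists with $i$ nodes are counted by the $i$th Catalan number, so there are at most $4^t$ shapes with at most $t$ nodes.
- A distinct index and an orientation for each of its $m\le t$ edges. There are at most $(2n)^m$ choices.

Fix these data and reveal the indexed edges from the roots outwards. Each edge must begin at the site already assigned to its parent node, and its other end determines the site of the child. By (1), all edges begin at the required sites with probability at most $\ell^{-m}$. Summing over indices and orientations gives at most $(2D)^m\le(2D)^t$.

Condition on the revealed edges. The forest now has a fixed set of at most $t$ sites, and the other edges remain independent. By Lemma 15, the probability that at least $c$ of them fall inside this set is at most
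$$\binom nc(\eta\tau)^c\le\Big(\frac{en\eta\tau}c\Big)^c=(eD^2\eta)^c,$$
where we used $n\tau=Dt=D^2c$. A witness therefore exists with probability at most
$$2^t\,4^t\,(2D)^t\,(eD^2\eta)^c=\big((16D)^D\,eD^2\eta\big)^c\le2^{-c}<0.05.$$
Together with the bound on short cycles, this proves the lemma. ∎

**Lemma 17.** *If every set of $t$ sampled edges touches more than $t-2c$ sites, then $\mathrm{opt}\ge(3-4\varepsilon)n$.*

*Proof.* Take a direct optimal plan and list its $2n$ pick-ups and drops in order. Cut the list into $\lfloor n/(t+c)\rfloor$ windows of $2(t+c)$ consecutive entries, ignoring any remainder.

At most $c$ packages are on board when a window starts, and at most $c$ when it ends. So at least $t$ packages are both picked up and dropped within it. These touch at least $t-2c+1$ sites, and hence at least as many locations. There are thus at least $t-2c$ drives between the first and last entries of the window. The total number of drives is at least
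$$\Big(\frac n{t+c}-1\Big)(t-2c)\ge\frac{D-2}{D+1}\,n-t\ge(1-4\varepsilon)n.\qquad∎$$

**Proof of Theorem 7.** Choose $D\ge10/\delta$ large enough for Theorem 13 to apply. By Lemmas 14, 16 and 17, the reduction maps Yes instances to problems with $\mathrm{opt}\le(2+\delta)n$, and No instances to problems with $\mathrm{opt}\ge(3-\delta)n$, each with probability at least $0.9$. A bounded-error distinguisher, after amplification, would then solve the NP-hard problem of Theorem 13 with probability above $2/3$. This would give $\mathsf{NP}\subseteq\mathsf{BPP}$.

A planner with ratio $\rho<3/2$ is such a distinguisher whenever $\rho(2+\delta)<3-\delta$, which holds for small $\delta$. ∎

**Proof of Corollary 8.** Since $\mathrm{opt}\le4n$, a generalised plan with ratio below $3/2$ emits at most $6n$ actions. It is therefore a polynomial-time planner, which contradicts Theorem 7. Conversely, a fixed saturated $k$-program has polynomially many groundings to try in each round, and its ratio is at most $\frac32+\frac1{2k}$ by Theorem 5. ∎

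### A.3 Fixed Capacity and Pruning Proofs

**Proof of Proposition 9.** Fix a direct optimal plan with $M\le2n$ drives. Consider a round with $r$ remaining packages, and let $j=\min(k,r)$. Order these packages by their pick-up times in the optimal plan, and consider the $r$ cyclic intervals of length $j$ in this order.

Each interval consists of one or two *runs* of packages that are consecutive in the linear order. A run *spans* the drives between its first and last pick-ups. Every drive is spanned in at most $j$ of the intervals, so the runs of some interval $F$ span at most $Mj/r$ drives in total.

A run that spans $d$ drives touches at most $d+1$ stops up to its last pick-up. It touches at most $c$ later stops, because at most $c$ packages are then on board. Since also $\nu(F)\le2j$,
$$\nu(F)\le j\min(2,M/r)+2(c+1)\le\int_{r-j}^r\min(2,M/x)\,dx+2(c+1).$$
There are $\lceil n/k\rceil\le2n/k$ rounds. By Lemma 11, the plan has length at most
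$$2n+M+M\ln\frac{2n}M+\frac{4(c+1)n}k.$$
For all $x>0$ we have $\ln x\le0.28x-1-\ln0.28\le0.28(1+x)$. Hence $M\ln(2n/M)\le0.28\,\mathrm{opt}$. The claim follows from $2n\le\mathrm{opt}=2n+M$. ∎

**Proof of Proposition 10.** The three problems in $\mathcal T_1$ place the vehicle at the origin, at the destination or at a third location. MOOSE extracts a rule from every suffix of their optimal plans. For any undelivered package, these rules allow a vehicle to:

1. drop it at its destination;
2. drive to its destination while carrying it;
3. pick it up, given free capacity;
4. drive to the location where it waits, given free capacity.

Every drop and pick-up of a direct optimal plan is allowed by (1) and (3). For a drive, consider the first package that the vehicle handles afterwards, which exists by Lemma 4. If that package is dropped, it was already on board, and (2) allows the drive. If it is picked up, it was still waiting at its origin and the vehicle had free capacity, so (4) allows the drive. ∎
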